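\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cw}{c_{\mathrm{w}}}
\newcommand{\sw}{s_{\mathrm{w}}}
\newcommand{\Sw}{S_{\mathrm{w}}}
\newcommand{\Jw}{J_{\mathrm{w}}}
\newcommand{\Jq}{J_{\mathrm{qual}}}
\newcommand{\Cmin}{C_{\min}}
\newcommand{\dd}{\mathrm{d}}

\title{Why Safe Splitting Has a Price,\\and How to Prove It in One Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vision-language model (VLM) that must find small objects in a large image is
often given the image in pieces. \citet{shi2026small} determined exactly which
splits preserve expected recall for every monotone model, and bounded from below
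the tokens that such a split must spend. We give a simpler, self-contained proof
of their theorem. The main simplification is to measure a call by the square root
of its tokens. On that scale the margin around a view becomes a fixed additive
charge, and the cost bound is one line of Cauchy--Schwarz that covers all scales
and both kinds of interface at once. The exact condition takes one paragraph in
each direction. Its necessity half no longer needs the targets to be separated.
The safe-splitting theorem and the near-optimal tiling rule follow with their
original constants.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An engineering drawing can be ten thousand pixels wide while its symbols measure
a few dozen. A VLM accepts only so many visual tokens per image, so a caller who
wants every symbol found will usually cut the drawing into views. The caller then
needs to know whether the cuts can lose objects, and how cheap a split can be if
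they must not.

\citet[Theorem~3]{shi2026small} answer both questions for \emph{monotone} models,
which are harmed neither by enlarging a view nor by cropping it. Call a view
\emph{qualified} if it is a crop or an enlargement of the whole-image call that
does not zoom out. A split is safe for all monotone models if and only if the
interiors of its qualified views cover the interior of the image. Such a cover at
a prescribed resolution costs at least an explicit number $\Cmin$ of tokens.

\paragraph{The idea, in brief.}
Think of a call with $T$ tokens as having side $\sqrt T$, whatever the shape of
its view. The margin that keeps objects whole takes at least a fixed length off
this side. The side is at most $\sqrt N$, where $N$ is the budget, so the margin
takes at least a fixed fraction $\sigma$ of it. At most $(1-\sigma)^2T$ tokens are
left for the interior, and adding over calls gives $\Cmin$. For example, with
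$N=2{,}500$ and square targets $1.5$ tokens wide, the margin takes $1.5$ from a
side of at most $50$, so $\sigma=0.03$.

\medskip
\noindent\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}{\small
\textbf{Three reasons.}
\textbf{(1) Why the condition suffices:} two harmless moves lead from the
whole-image call to any qualified call.
\textbf{(2) Why it is necessary:} harmless moves lead nowhere else, so a monotone
model may ignore every other call.
\textbf{(3) Why it has a price:}
$\sqrt{\text{interior}}+\sqrt{\text{margin box}}\le\sqrt{\text{view}}$, in areas.}}

\paragraph{Contributions.}
\textbf{(1) A simpler proof of the full theorem.} One chain of three inequalities
replaces the original cost argument, with its call-dependent densities, its
auxiliary monotone function and its second case for fixed grids. The necessity
argument loses its auxiliary class of calls.
\textbf{(2) One hypothesis fewer.} The counterexample model works however close
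the targets are to one another.
Section~\ref{sec:compare} separates what is new from what is inherited.

\section{Related work}
\label{sec:related}

\paragraph{Safe splitting.}
The setting, the theorem and the tiling rule are due to \citet{shi2026small}, and
the proof in their Appendix~A.3 is the only earlier one we know. We keep three of
its ideas: passing through a call at the whole-image scale, assigning each
location to one view, and using a model that answers only qualified calls. Their
companion paper \citep{shi2026report} concerns how answers are decoded and
combined. We use no result of either paper.

\paragraph{Tiling and zooming in practice.}
Overlapping slices are a standard aid to small-object detectors
\citep{akyon2022}, and \citet{becker2026} compare their accuracy and cost with
those of a single pass. For VLMs, \citet{vohra2026} measure the gains from tiling
and zooming, and \citet{ge2026} isolate the factors behind a successful zoom. We
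add no experiments and make no claim about which models are monotone.

\paragraph{Geometric lower bounds.}
Bounding the progress of one budget-limited round and summing over rounds goes
back to \citet{hong1981}; \citet{hupp2012} apply it to stencil computations
through an isoperimetric inequality. The inequality we need is the classical
Brunn--Minkowski inequality for two rectangles \citep{gardner2002}. In this case
it is Cauchy--Schwarz for two terms, which we verify where it is used.

\paragraph{Monotone functions and orders.}
A preorder is determined by the indicators of its upper sets, a familiar fact in
utility theory \citep{evren2011}. The counterexample model is such an indicator.
We therefore check only that the qualified calls form an upper set.

\section{Setting}
\label{sec:setting}

The definitions and assumptions in this section are those of
\citet[Appendix~A.1]{shi2026small}.

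\paragraph{Images and calls.}
An image $X$ occupies $[0,W)\times[0,H)$, with $W,H$ integers, and has a finite
set $Y$ of target centres. Each target has a $w\times h$ box. Put $m=\sqrt{wh}$,
and let $\tau=m/2$ be the matching tolerance. A \emph{call} $c$ specifies a
source, a half-open rectangular \emph{view} $V_c$ of that source, a scale $s_c$
(received pixels per native pixel), a \emph{core} $K_c\subseteq V_c$ made of
finitely many rectangles, a blank padding, and a prompting protocol. The source is
$X$ or is derived from it without using the targets, as a reduced copy or a
composite is. Whatever part of a view sticks out of $X$ is treated as padding. The
\emph{whole-image call} $\cw$ has $X$ as its source, view and core, and has scale
$\sw$.

\paragraph{Interiors.}
The \emph{interior} $J_c$ consists of the points $y$ such that the closed
$w\times h$ box centred at $y$ lies in $V_c$ and the closed disk of radius $\tau$
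about $y$ lies in $K_c$. Put
\[
e_x=\max(w,2\tau),\qquad e_y=\max(h,2\tau).
\]
An interior point is thus at least $e_x/2$ from the vertical sides of the view and
at least $e_y/2$ from the horizontal ones. We write $\Jw$ for the interior of
$\cw$. Unless it is empty, its area is $|\Jw|=(W-e_x)(H-e_y)$.

\paragraph{Crops and refinements.}
A call $c'$ \emph{refines} $c$ if $s_{c'}\ge s_c$ and the two differ at most in
scale and padding. It is a \emph{crop} of $c$ if $s_{c'}\ge s_c$,
$V_{c'}\subseteq V_c$, the two sources agree on $V_{c'}$, and $c'$ uses the
designated crop protocol. (For a composite, views and sources are compared after
undoing the translation that placed the tile.) A call is \emph{qualified} if it is
a crop or a refinement of $\cw$. In particular $\cw$ is qualified.

\paragraph{The interface.}
A token is a square of $t\times t$ received pixels, so a target spans
$S_c=ms_c/t$ tokens per side and a token has native area $(m/S_c)^2$. We write
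$\Sw$ for $S_{\cw}$. The $T_c$ tokens of a call cover its view and respect the
budget $N$:
\begin{equation}
(S_c/m)^2\,|V_c|\;\le\;T_c\;\le\;N.
\label{eq:tokens}
\end{equation}
This holds both for interfaces that bill by resolution and for a fixed $g\times g$
grid, where $T_c=N=g^2$. By the interface assumption of \citet{shi2026small}, a
call can also be made at any smaller scale, with suitable padding.

\paragraph{Models and recall.}
A \emph{model} assigns to each image and call a random finite set of points, of
which those in the core are kept. The call \emph{detects} a target if a kept point
lies within $\tau$ of its centre, in native coordinates. A \emph{split} $\dd$ is a
finite set of calls, and it detects whatever one of its calls detects. Given a
distribution $\mathcal D$ of images and a weight $a(X)\ge0$ with
$\mathbb E[a(X)|Y|]<\infty$, define for each measurable region $U$
\[
\nu_{\dd}(U)=\mathbb E\bigl[a(X)\cdot\#\{y\in Y\cap U:\ \dd\text{ detects }y\}\bigr],
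\qquad \nu_c=\nu_{\{c\}}.
\]
These are measures in $U$. Calls, splits and regions may depend on the size of the
image, but not on its targets or on responses. A region may be empty at all sizes
but one, so the next assumption applies to each size separately.

\begin{assumption}[Monotonicity]
\label{ass:mono}
We have $\nu_c(U)\le\nu_{c'}(U)$ for all regions $U\subseteq J_c\cap J_{c'}$
whenever (R) $c'$ refines $c$, or (M) $c'$ is a crop of $c$ with $s_{c'}=s_c$.
\end{assumption}

\section{Which splits are safe, and what they must spend}
\label{sec:results}

Safety is a covering property of the qualified calls, and its price is a bound on
the area that one token can cover. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{The condition and the price}

For a required resolution $S>0$, put
\[
\lambda=\frac{S^2}{m^2},\qquad
\sigma=\sqrt{\frac{\lambda e_xe_y}{N}},\qquad
\Cmin=\frac{\lambda\,|\Jw|}{(1-\sigma)^2}.
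\]

\begin{theorem}[Exact condition and minimum cost]
\label{thm:main}
Let $\dd$ be a split, and let $\Jq$ be the union of the interiors of its qualified
calls.
\begin{itemize}
\item[(a)] For any $\mathcal D$ and $a$, Assumption~\ref{ass:mono} implies
$\nu_{\dd}(U)\ge\nu_{\cw}(U)$ for every region $U\subseteq\Jw\cap\Jq$. In
particular, $\nu_{\dd}(\Jw)\ge\nu_{\cw}(\Jw)$ when $\Jw\subseteq\Jq$.
\item[(b)] Suppose that $x\in\Jw\setminus\Jq$ for some image size. There is a
model, satisfying (R) and (M) target by target and hence for all $\mathcal D$ and
$a$, under which $\cw$ detects every target in $\Jw$ while $\dd$ detects a target
at $x$ on no image of that size.
\item[(c)] Let $\sigma<1$. If the interiors of the qualified calls of $\dd$ with
$S_c\ge S$ cover $\Jw$, then these calls use at least $\Cmin$ tokens, on either
kind of interface.
\end{itemize}
\end{theorem}

This contains the full form of Theorem~3 of \citet{shi2026small}. Their part (b)
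assumes in addition that target centres are more than $2\tau$ apart.

\subsection{Two splits that meet the condition}

The next two statements are their Theorem~2 and their Corollary~1. The regionwise
claim in the full form of their Theorem~2 is already in
Theorem~\ref{thm:main}(a).

\begin{corollary}[Safe splitting]
\label{cor:safe}
Let $\dd$ consist of crops of $\cw$. Suppose that each point at least $\tau$
inside $X$ is at least $\tau$ inside some core, and that each view contains the
part in $X$ of every target box centred in its core. Under
Assumption~\ref{ass:mono}, $\nu_{\dd}(\Jw)\ge\nu_{\cw}(\Jw)$.
\end{corollary}

\begin{corollary}[A rule near the minimum]
\label{cor:rule}
Given a desired resolution $S^\ast$, let $S=\max(S^\ast,\Sw)$, and assume
$\sigma<1$, $W>e_x$ and $H>e_y$. Suppose that a view of size
$(p_x+e_x)\times(p_y+e_y)$, with $p_x,p_y>0$, can be shown at $S$ using $T\le N$
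tokens. Let $\dd$ be the grid of such crops, each its own core, with corners
$(ip_x,jp_y)$ for integers $0\le i<(W-e_x)/p_x$ and $0\le j<(H-e_y)/p_y$. Under
Assumption~\ref{ass:mono}, $\nu_{\dd}(\Jw)\ge\nu_{\cw}(\Jw)$. The split uses at
most $\Gamma\Cmin$ image tokens, where
\[
\Gamma=\chi\Bigl(1+\frac{p_x}{W-e_x}\Bigr)\Bigl(1+\frac{p_y}{H-e_y}\Bigr),
\qquad
\chi=\frac{(1-\sigma)^2\,T}{\lambda p_xp_y}\ge1 .
\]
If the view has size $(e_x/\sigma)\times(e_y/\sigma)$, then $\chi=1$.
\end{corollary}

\section{What became simpler, and what stayed}
\label{sec:compare}

\paragraph{The cost bound.}
The original proof of (c) has four stages. It bounds the interior by a nonlinear
function of the view's area. It substitutes two different bounds on that area into
two factors, at the call's own density $\lambda_c=S_c^2/m^2$. It passes from
$\lambda_c$ to $\lambda$ using the monotonicity of
$z\mapsto z/(1-\sqrt{e_xe_yz/N})^2$ on a suitable interval. Finally it gives a
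second argument, with a padded square, for fixed grids.

Our Cauchy--Schwarz step is equivalent to the first stage, but is written
additively. In that form the two halves of \eqref{eq:tokens} attach to its two
ends, giving line \eqref{eq:chain} below, and the other three stages disappear.

\paragraph{Necessity.}
The original proof of (b) introduces an auxiliary class of calls, verifies (R) and
(M) separately for its members and non-members, and then shows that its members
are qualified. We check once that cropping and refining preserve qualification.
The one added idea, moving reported points away from $x$, serves only to remove
the separation hypothesis. For the original statement one can report the centres
themselves.

\paragraph{Sufficiency.}
Part (a) uses the original ideas. We treat crops and refinements together, so one
paragraph does the work of the crop-dominance lemma and of the two summations for
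their Theorems~2 and~3(a).

\section{Conclusion: a cover and a side length}

A split is safe when its qualified interiors cover the interior of the image,
because the qualified calls are exactly those that monotonicity places above the
whole-image call. The cover costs at least $\Cmin$ because every call gives up at
least a fraction $\sigma$ of its side to the margin. Neither fact depends on the
spacing of the targets or on which kind of interface is used.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{The condition and the price: Theorem~\ref{thm:main}}

\begin{proof}[Proof of (a)]
For a qualified $c\in\dd$, let $\tilde c$ be $c$ shown at scale $\sw$. Then
$\tilde c$ is a same-scale crop or a refinement of $\cw$, the call $c$ refines
$\tilde c$, and $J_{\tilde c}=J_c$. So for every region $A\subseteq\Jw\cap J_c$,
\[
\nu_{\cw}(A)\le\nu_{\tilde c}(A)\le\nu_c(A)\le\nu_{\dd}(A).
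\]
Partition $U$ into countably many such regions, by image size and by the first
qualified call whose interior contains the point, and add.
\end{proof}

\begin{proof}[Proof of (b)]
Refining a qualified call changes only its padding and, upwards, its scale, so the
result is qualified. A crop of a qualified call shows native pixels at scale at
least $\sw$ with the crop protocol, so it too is qualified.

Put $x^\ast=x$. For $y$ at distance $r>0$ from $x$, let $y^\ast$ be the point on
the ray from $x$ through $y$ at distance $\max(r,\tau+r/2)$ from $x$. Then
$|y^\ast-y|<\tau<|y^\ast-x|$. Let the model return $\{y^\ast:y\in Y\cap J_c\}$ if
$c$ is qualified, and nothing otherwise. These points lie in $K_c$, so a call
detects a target in its interior exactly when the call is qualified. Hence $\cw$
detects every target in $\Jw$, and by the first paragraph (R) and (M) hold target
by target. Since $x\notin\Jq$, the calls of $\dd$ return only points $y^\ast$ with
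$y\ne x$, all farther than $\tau$ from $x$.
\end{proof}

\begin{proof}[Proof of (c)]
Take one of these calls with $J_c\neq\emptyset$. Because of the margins, its view
has sides $p_x+e_x$ and $p_y+e_y$ with $p_x,p_y\ge0$, and $|J_c|\le p_xp_y$. Now
\begin{equation}
\sqrt{\lambda p_xp_y}+\sigma\sqrt{T_c}
\;\le\;\sqrt{\lambda p_xp_y}+\sqrt{\lambda e_xe_y}
\;\le\;\sqrt{\lambda(p_x+e_x)(p_y+e_y)}
\;\le\;\sqrt{T_c}.
\label{eq:chain}
\end{equation}
The first step is $T_c\le N$. The second is Cauchy--Schwarz: the squares of its
two sides differ by $\lambda(\sqrt{p_xe_y}-\sqrt{p_ye_x})^2$. The third is
\eqref{eq:tokens} with $S_c\ge S$. Hence $\lambda|J_c|\le(1-\sigma)^2T_c$. The
interiors cover $\Jw$, so adding gives
$\lambda|\Jw|\le(1-\sigma)^2\sum_cT_c$.
\end{proof}

\subsection{The two splits: Corollaries~\ref{cor:safe} and~\ref{cor:rule}}

\begin{proof}[Proof of Corollary~\ref{cor:safe}]
A point of $\Jw$ is at least $\tau$ inside some core $K_c$. Its box lies in $X$
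and is centred in $K_c$, so it lies in $V_c$. Thus $\Jw\subseteq\Jq$, and
Theorem~\ref{thm:main}(a) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rule}]
The calls are qualified because $S\ge\Sw$. Move the origin to $(e_x/2,e_y/2)$.
Then $\Jw=[0,W-e_x)\times[0,H-e_y)$, and the interior of call $(i,j)$ is the part
of $\Jw$ in $[ip_x,(i+1)p_x)\times[jp_y,(j+1)p_y)$. These sets cover $\Jw$, so
Theorem~\ref{thm:main}(a) applies. The cost is at most
\[
T\Bigl(\frac{W-e_x}{p_x}+1\Bigr)\Bigl(\frac{H-e_y}{p_y}+1\Bigr)=\Gamma\Cmin ,
\]
and \eqref{eq:chain} with $T_c=T$ gives $\chi\ge1$. For a view of size
$(e_x/\sigma)\times(e_y/\sigma)$, \eqref{eq:tokens} forces $T=N$, while
$\lambda p_xp_y=(1-\sigma)^2N$. So $\chi=1$.
\end{proof}

\end{document}
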